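# Search-Trajectory Optimization in Periodic Incompressible Currents: The Optimal Detection Law for Small Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study search-trajectory optimization for one target that drifts in a known, smooth, time-periodic, incompressible two-dimensional current. The searchers are restricted only in speed. The sensor range $\varepsilon$ tends to zero and the speed grows, with the total swept area fixed. Suppose that detection within range is asymptotically certain and that the planning horizon is bounded below and $O(\ln(1/\varepsilon))$. For every such current and every prior density, we prove that the globally optimal probability of non-detection converges to the value of an allocation problem governed by delay differential equations. The delays are set by the Lyapunov exponents. For a uniform prior on one mixing region, the resulting law interpolates between exhaustive search and Koopman's random search formula. In that case, finite effort gives asymptotically certain detection exactly when the normalized delay exceeds $1/e$.

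**Keywords** Search theory · Conditionally deterministic targets · Parameter-distributed optimal control · Lyapunov exponents · Lovász local lemma

**Mathematics Subject Classification** 90B40 · 49J45 · 37D25

## 1 Introduction

We ask how well a team of searchers can do against a target, such as a life raft or a piece of wreckage, that drifts with a current. Let the target be uniformly distributed over a region, and let the *coverage* $c$ be the area swept divided by the area of the region. Search theory has two benchmarks for the probability of non-detection [1]. Exhaustive search never sweeps the same water twice and gives $(1-c)_+$. Random search gives $e^{-c}$. A chaotic current stirs swept water into unswept water, and it is not clear how much of the difference a planner can retain.

Foraker, Royset, and Kaminer [2] pose search as a parameter-distributed optimal control problem, in which the target path is determined by a random two-dimensional parameter. They prove that discretizations are consistent, and in [3] they compute stationary points. Necessary optimality conditions appear in [4, 5]. Since the problem is nonconvex, these results do not identify its optimal value. Models that allocate divisible effort [6, 7] can be solved globally, but they take the detection law as an input. Recent planners for ocean search assume the exponential law [8] or optimize a measure of coverage [9]. We know of no earlier derivation of the optimal detection law from the trajectory problem in a chaotic current.

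We derive this law for time-periodic incompressible currents, in the limit of small sensor range $\varepsilon$ and high searcher speed. In the simplest case, the target is uniformly distributed over a mixing region with Lyapunov exponent $\lambda>0$, and detection within range is asymptotically certain. Let $\vartheta$ be the limiting coverage that the team accumulates in the time

$$\tau:=2\lambda^{-1}\ln(1/\varepsilon).$$

We prove that the minimal probability of non-detection, over all speed-constrained trajectories, converges to $S_\vartheta(c)$. Here

$$S_\vartheta'(c)=-S_\vartheta(c-\vartheta)\ \text{ for } c>0,\qquad S_\vartheta(c)=1\ \text{ for } c\le 0, \tag{1}$$

up to the first zero of $S_\vartheta$, and $S_\vartheta=0$ afterwards. This is random search when $\vartheta=0$ and exhaustive search when $\vartheta\ge1$. It reaches zero at a finite coverage exactly when $\vartheta>1/e$.

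For such sensors and horizons of length $O(\ln(1/\varepsilon))$, Theorem 4.1 gives the limit for an arbitrary prior density, with no assumption of mixing or hyperbolicity. For imperfect sensors, the same expression is a lower bound, and we give conditions under which it is attained.

The mechanism is as follows. A position known to accuracy $\varepsilon$ determines the path of a water parcel for a time $\tau/2$ into both the past and the future. Searches more than $\tau$ apart therefore turn out to be asymptotically independent, however they are planned. Searches less than $\tau$ apart can be made disjoint, by selecting parcels according to where they have been and where they will be.

Several ingredients are known. The extremal problem for events with a given dependency structure was solved by Shearer [10]. Its solution on the line, including the threshold $1/e$ and the one-sided thinning that we adapt in (8), is developed in [11–13]. We also use Pesin theory [14–16] and the planar Kneser–Poulsen theorem [17]. A sensor can be viewed as a hole in a dynamical system. Work on such systems treats prescribed holes [18, 19] or compares the positions of a hole [20]. Our contribution is to show that optimization over all trajectories leads to Shearer's problem with dependence range exactly $\tau$, and to solve the resulting problem for general priors and currents.

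Section 2 states the model, and Sect. 3 gives the assumptions and the limiting problem. Section 4 proves matching bounds. Section 5 concludes, and the Appendix states the facts that we use from Pesin theory.

## 2 Model Formulation and Notation

Let $M:=\mathbb R^2/\mathbb Z^2$, with area $\mu$ and distance $d$. A current supported in a bounded planar region is included by scaling and periodic extension. For a current $v(t,y)$, let $\Phi_{t,t'}$ be the flow map from time $t$ to time $t'$, and put $\Phi_t:=\Phi_{0,t}$ and $F:=\Phi_1$. The target follows $y(t;\alpha):=\Phi_t(\alpha)$, where $\alpha\in M$ has probability density $\phi$.

There are $K$ searchers with free initial positions and dynamics

$$\dot x^k(t)=u^k(t),\qquad \|u^k(t)\|\le V,\qquad t\in[0,T].$$

A searcher at $x$ detects a target at $y$ at the rate

$$r(x,y):=(V/\varepsilon)\,\rho\big(d(x,y)/\varepsilon\big),$$

where $\rho:[0,\infty[\,\to[0,\infty[$ is nonincreasing, Lipschitz, and zero on $[1,\infty[$. Given $\alpha$, the probability of no detection during an interval $I$ is

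$$q_I(\alpha):=\exp\Big(-\int_I\sum_{k=1}^K r\big(x^k(t),\Phi_t(\alpha)\big)\,dt\Big).$$

We study the optimal value

$$p_\varepsilon:=\inf\int_M q_{[0,T]}(\alpha)\,\phi(\alpha)\,d\alpha ,$$

where the infimum is over initial positions and controls. This is the objective of [2] for one drifting target.

A straight pass at speed $V$ and lateral distance $\xi\varepsilon$ detects a stationary target with probability

$$\ell(\xi):=1-\exp\Big(-\int_{\mathbb R}\rho\big(\sqrt{\xi^2+t^2}\big)\,dt\Big).$$

We define the *sensor efficiency* $\kappa_\varepsilon:=\int_0^1\ell(\xi)\,d\xi$. The classical sweep width is $2\varepsilon\kappa_\varepsilon$, so the team sweeps area at the rate

$$\delta:=2\varepsilon\kappa_\varepsilon KV .$$

The total effort is $z:=\delta T$. We use the scaled time $s=\delta t$ and write $q[s,s']:=q_{[s/\delta,\,s'/\delta]}$, with $q[s,z]:=1$ for $s\ge z$. Finally, let

$$\Lambda:=\ln(1/\varepsilon),\qquad \omega:=1/\ln V .$$

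## 3 Assumptions and Limiting Problem

All limits are taken along a sequence $\varepsilon\to0$. The data $v,\phi,K$, and $z>0$ are fixed, while $V,\rho$, and $T=z/\delta$ may depend on $\varepsilon$.

**Assumption 3.1**

(i) The current $v$ is $C^2$, divergence free, and $1$-periodic in $t$.

(ii) $V\to\infty$, $\delta$ is bounded, and $\delta\Lambda\to\sigma\in[0,\infty]$.

(iii) $\kappa_\varepsilon\to\kappa\in\,]0,1]$, and $\varepsilon^\gamma\operatorname{Lip}(\rho)\to0$ for every $\gamma>0$.

This assumption is in force throughout. Any fixed nonzero $\rho$ satisfies (iii). Detection within range is asymptotically certain when $\kappa=1$. An example is $\rho=\Lambda\rho_0$, with $\rho_0$ a fixed profile that is positive on $[0,1[$. Given (ii), $\sigma>0$ means that $T=O(\Lambda)$.

By Pesin's theorem (see the Appendix), $M$ splits, up to a null set, into at most countably many *cells* $D_i$ of areas $m_i>0$. The Lyapunov exponent of $F$ is $\lambda_0=0$ on the regular cell $D_0$, which is omitted if it is null. On each *mixing cell* $D_i$, $i\ge1$, the exponent is a constant $\lambda_i>0$, and some power $F^{n_i}$ is mixing of all orders. Mixing cells do occur: Katok's Bernoulli map of a disc is the period map of an incompressible current [21, 22].

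We write $\langle\cdot\rangle_i$ for the average over $D_i$, put $\pi_i:=\int_{D_i}\phi$, and define the delays

$$\theta_0:=\infty,\qquad \theta_i:=2\sigma/\lambda_i\quad(i\ge1).$$

The prior enters through the functions

$$L_i(p):=\min\Big\{\int_{D_i}\phi\, w\;:\;0\le w\le1,\ \langle w\rangle_i=p\Big\},\qquad p\in[0,1].$$

The minimum is attained by the indicator of a set on which $\phi$ is smallest. Each $L_i$ is continuous, convex, and nondecreasing, with $L_i(0)=0$ and $L_i(1)=\pi_i$.

For a bounded measurable $a:[0,z]\to[0,\infty[$, let $R=R_i[a]$ solve

$$m_iR'(s)=a(s)\,R(s+\theta_i)\ \text{ a.e. on }[0,z],\qquad R=1\ \text{ on }[z,\infty]. \tag{2}$$

This is a linear Volterra equation in reversed time. It has a unique Lipschitz solution, which depends continuously on $a$. We set

$$J_i(a):=R(\theta_i/2)\;L_i\!\left(\frac{R(0)}{R(\theta_i/2)}\right)$$

if $R>0$ on $[0,z]$, and $J_i(a):=0$ otherwise. An *allocation* is a family of measurable functions $a_i\ge0$ on $[0,z]$ with $\sum_i a_i\le1$. The limiting problem is

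$$J^*:=\inf\Big\{\sum_iJ_i(a_i)\;:\;(a_i)\text{ is an allocation}\Big\}. \tag{3}$$

Two cases are classical. Put $z_i:=\int_0^z a_i$. If $\theta_i=\infty$, then $J_i=L_i((1-z_i/m_i)_+)$, which is exhaustive search of the most likely locations. If $\theta_i=0$, then $J_i=\pi_ie^{-z_i/m_i}$, which is random search.

The next lemma is a continuous form of Shearer's comparison of ratios [10].

**Lemma 3.1** *Suppose that $R:=R_i[a]>0$ on $[0,z]$. Let $P:[0,\infty]\to[0,1]$ be nondecreasing, Lipschitz, and equal to $1$ on $[z,\infty]$. If $m_iP'(s)\le a(s)P(s+\theta_i)$ a.e. on $[0,z]$, then $P/R$ is nonincreasing. In particular, $0\le\tilde a\le a$ implies $R_i[\tilde a]\ge R$ and $J_i(\tilde a)\ge J_i(a)$.*

*Proof* Suppose that $P(s_0)>0$. On $[s_0,z]$, the bounded functions $h:=P'/P$ and $H:=R'/R$ satisfy

$$m_ih(s)\le a(s)\exp\int_s^{s+\theta_i}h,\qquad m_iH(s)=a(s)\exp\int_s^{s+\theta_i}H .$$

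Hence $(h-H)_+(s)\le C\int_s^z(h-H)_+$ for a constant $C$, and Gronwall's inequality gives $h\le H$. Thus $P/R$ is nonincreasing on $[s_0,z]$, and $P(s_0)\ge R(s_0)\ge R(0)>0$. By continuity $P$ has no zero, so we may take $s_0=0$.

For the last claim, take $P=R_i[\tilde a]$, replaced by zero to the left of its largest zero if it has one. □

Up to its first zero, the solution of (1) is

$$S_\vartheta(c)=1+\sum_{n\ge1}\frac{(-1)^n}{n!}\big(c-(n-1)\vartheta\big)_+^n .$$

For example, $S_\vartheta(1)$ is approximately $0.368$, $0.197$, $0.125$, and $0$ for $\vartheta=0$, $1/e$, $1/2$, and $1$. The following fact is known [13], and we include a short proof.

**Lemma 3.2** *$S_\vartheta$ is positive on $[0,\infty[$ if and only if $\vartheta\le1/e$.*

*Proof* While $S_\vartheta>0$, the function $H:=-S_\vartheta'/S_\vartheta$ satisfies $H(c)=\exp\int_{(c-\vartheta)_+}^cH$. If $\vartheta\le1/e$, this identity excludes a first point at which $H=e$. Hence $S_\vartheta(c)\ge e^{-ec}$.

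Suppose that $\vartheta>1/e$ and $S_\vartheta>0$ everywhere. Since $e^x\ge ex$, induction gives $H\ge(e\vartheta)^n$ on $[n\vartheta,\infty[$, so $H\to\infty$. However,

$$S_\vartheta(c)\ge S_\vartheta(c)-S_\vartheta(c+\vartheta/2)\ge(\vartheta/2)\,S_\vartheta(c-\vartheta/2).$$

This bounds $\int_{c-\vartheta/2}^cH$ by $\ln(2/\vartheta)$, a contradiction. □

## 4 Bounds and Convergence

We first show that no trajectories do asymptotically better than $J^*$, and then construct trajectories that attain it. Both parts use the fact that over a time at most $\omega$, the flow maps and their inverses have Lipschitz constant at most

$$b:=\exp\big(\omega\sup\|D_yv\|\big),$$

which tends to $1$.

### 4.1 Lower Bound

In this subsection, we fix arbitrary admissible trajectories for each $\varepsilon$.

**Lemma 4.1** *Uniformly over intervals $I$ of length at most $\omega$,*
$$\int_M(1-q_I)\le(1+o(1))\,\delta\omega .$$

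*Proof* Since $1-e^{-x}$ is subadditive, it suffices to prove the bound $(1+o(1))\delta\omega/K$ for one searcher $x$. Let $t_0$ be the left endpoint of $I$. The path $\tilde x(t):=\Phi_{t,t_0}(x(t))$ has speed at most $V':=b(V+\sup\|v\|)$, and

$$d\big(x(t),\Phi_{t_0,t}(y)\big)\ge d(\tilde x(t),y)/b .$$

Put $g(\xi):=(V/\varepsilon)\rho(\xi/(b\varepsilon))$ and lift $\tilde x$ to the plane. By area preservation and subadditivity, it is enough to bound

$$\int_{\mathbb R^2}\Big(1-\exp\Big(-\int_Ig(\|\tilde x(t)-y\|)\,dt\Big)\Big)dy. \tag{4}$$

Let $(t_j,\xi_j)$ be a Poisson process on $I\times\,]0,\infty[$ with the finite intensity $dt\otimes(-dg)$. Then (4) is the expected area of the union of the discs with centers $\tilde x(t_j)$ and radii $\xi_j$.

The Bezdek–Connelly theorem [17] states that the area of a finite union of planar discs, of arbitrary radii, does not decrease when the centers are rearranged so that no pairwise distance decreases. We may therefore replace $\tilde x(t)$ by $(V't,0)$. The integrand in (4) then vanishes outside a rectangle of length $V'\omega+2b\varepsilon$. At lateral distance $\xi b\varepsilon$ it is at most $\ell(\xi)$, because $V'\ge bV$. Thus (4) is at most

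$$(V'\omega+2b\varepsilon)\,2b\varepsilon\kappa_\varepsilon=(1+o(1))\,\delta\omega/K. \qquad\square$$

**Lemma 4.2** *For every $\gamma>0$, there are functions $e_\varepsilon\ge0$ with $\int_Me_\varepsilon\to0$ and the following property. If $I\subset[0,T]$ and $d(\Phi_t(\alpha),\Phi_t(\alpha'))\le\varepsilon^{1+\gamma}$ for all $t\in I$, then $|q_I(\alpha)-q_I(\alpha')|\le e_\varepsilon(\alpha)$.*

*Proof* Take

$$e_\varepsilon(\alpha):=\frac V\varepsilon\operatorname{Lip}(\rho)\,\varepsilon^\gamma\sum_{k}\int_0^T\mathbf 1\{d(x^k(t),\Phi_t(\alpha))\le2\varepsilon\}\,dt .$$

By area preservation, its integral is $2\pi z\operatorname{Lip}(\rho)\varepsilon^\gamma/\kappa_\varepsilon$, which tends to zero. □

Fix a mixing cell $D_i$. By (A3) in the Appendix, it is a countable union of pieces $Z$, each with maps $g^-:Z\to\Gamma^-$ and $g^+:Z\to\Gamma^+$ into two arcs. The orbit of $g^-(x)$ approaches that of $x$ in the past, and the orbit of $g^+(x)$ does so in the future.

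We call a uniformly bounded sequence of continuous functions $X_\varepsilon$ on $M$ *past-determined* if $X_\varepsilon-X_\varepsilon\circ g^-\to0$ in measure on every $Z$. We define *future-determined* in the same way with $g^+$. The next lemma is in the spirit of Hopf's argument for ergodicity.

**Lemma 4.3** *Let $X_\varepsilon$ be past-determined and $Y_\varepsilon$ future-determined. If one of them tends weakly to zero in $L^2(D_i)$, then $\langle X_\varepsilon Y_\varepsilon\rangle_i\to0$.*

*Proof* It suffices to treat one piece $Z$ and to argue along subsequences. By (A3), the image of $\mu|_Z$ under $(g^-,g^+)$ has a density $\zeta\in L^1(\Gamma^-\times\Gamma^+)$.

We may assume that $X_\varepsilon|_{\Gamma^-}\to X$ and $Y_\varepsilon|_{\Gamma^+}\to Y$ weakly\* in $L^\infty$. Product functions span a dense subspace of $L^1(\Gamma^-\times\Gamma^+)$, so $X_\varepsilon\otimes Y_\varepsilon\to X\otimes Y$ weakly\*. Consequently, the three integrals

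$$\int_ZX_\varepsilon Y_\varepsilon,\qquad\int_Z(X\circ g^-)\,Y_\varepsilon,\qquad\int_ZX_\varepsilon\,(Y\circ g^+)$$

all converge to $\iint(X\otimes Y)\,\zeta$. By hypothesis, one of the last two tends to zero. □

**Proposition 4.1** *Suppose that $\theta_i<\infty$, fix $s$, and let $Y_\varepsilon:=q[s,z]-\langle q[s,z]\rangle_i$.*

*(i) If $s>\theta_i/2$, then $Y_\varepsilon\to0$ weakly in $L^2(D_i)$.*

*(ii) If $0\le s_1\le s_2\le z$ and $s>s_2+\theta_i$, then $\langle q[s_1,s_2]\,Y_\varepsilon\rangle_i\to0$.*

*Proof* Here $\sigma<\infty$, so $\delta\to0$. Let $t_\varepsilon$ be multiples of $n_i$ with $\delta t_\varepsilon\to u$.

Suppose that $s>u+\theta_i/2$. Then

$$\liminf\ \lambda_i(s/\delta-t_\varepsilon)/\Lambda>1 .$$

By (A3), there is $\gamma>0$ with the following property. For almost every $x\in Z$ and all small $\varepsilon$, depending on $x$, the target paths through $x$ and $g^+(x)$ at time $t_\varepsilon$ stay within $\varepsilon^{1+\gamma}$ of each other after time $s/\delta$. By Lemma 4.2 and area preservation, $Y_\varepsilon\circ F^{-t_\varepsilon}$ is future-determined. In the same way, $q[s_1,s_2]\circ F^{-t_\varepsilon}$ is past-determined if $s_2<u-\theta_i/2$.

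We next show that

$$s>u+\theta_i/2\quad\Longrightarrow\quad Y_\varepsilon\circ F^{-t_\varepsilon}\to0\ \text{ weakly in }L^2(D_i). \tag{5}$$

Let $\psi$ be continuous, and choose multiples $j_\varepsilon$ of $n_i$ with $j_\varepsilon\to\infty$ and $\delta j_\varepsilon\to0$. The sequence $X_\varepsilon:=(\psi-\langle\psi\rangle_i)\circ F^{-j_\varepsilon}$ is past-determined, and it tends weakly to zero by mixing. The sequence $Y_\varepsilon\circ F^{-t_\varepsilon-j_\varepsilon}$ is future-determined, since $\delta(t_\varepsilon+j_\varepsilon)\to u$. Lemma 4.3 gives

$$\big\langle\psi\cdot(Y_\varepsilon\circ F^{-t_\varepsilon})\big\rangle_i=\big\langle X_\varepsilon\cdot(Y_\varepsilon\circ F^{-t_\varepsilon-j_\varepsilon})\big\rangle_i\to0,$$

which proves (5).

Part (i) is the case $t_\varepsilon=0$. For (ii), take $u=(s_2+s)/2$, compose both factors with $F^{-t_\varepsilon}$, and apply Lemma 4.3 together with (5). □

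**Proposition 4.2** $\liminf p_\varepsilon\ge J^*$.

*Proof* Take nearly optimal trajectories along a subsequence that realizes the lower limit. Divide $[0,T]$ into steps of length $\omega$, the last possibly shorter. Define

$$A_i^\varepsilon(s):=\sum_{\text{steps }I\subset[0,s/\delta]}\ \int_{D_i}(1-q_I),\qquad P_i^\varepsilon(s):=\langle q[s,z]\rangle_i .$$

For $0\le s\le s'\le z$, Lemma 4.1 and $\delta\omega\to0$ give

$$\sum_i\big(A_i^\varepsilon(s')-A_i^\varepsilon(s)\big)\le s'-s+o(1)$$

and

$$0\le m_i\big(P_i^\varepsilon(s')-P_i^\varepsilon(s)\big)\le\int_{D_i}(1-q[s,s'])\le A_i^\varepsilon(s')-A_i^\varepsilon(s)+o(1). \tag{6}$$

By Helly's theorem and a diagonal argument, we may assume that $A_i^\varepsilon\to A_i$ and $P_i^\varepsilon\to P_i$ pointwise for all $i$. The limits are Lipschitz, and $a_i:=A_i'$ is an allocation. We may also assume that $q[0,z]\to w$ weakly\* in $L^\infty(M)$.

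Suppose that $\theta_i<\infty$. For $\gamma>0$,

$$P_i^\varepsilon(s')-P_i^\varepsilon(s)=\big\langle(1-q[s,s'])\,q[s',z]\big\rangle_i\le\big\langle(1-q[s,s'])\,q[s'+\theta_i+\gamma,z]\big\rangle_i .$$

Proposition 4.1(ii) and (6) yield

$$m_i\big(P_i(s')-P_i(s)\big)\le\big(A_i(s')-A_i(s)\big)\,P_i(s'+\theta_i+\gamma).$$

Hence $m_iP_i'(s)\le a_i(s)P_i(s+\theta_i)$ a.e. Moreover, $q[0,z]\le q[\theta_i/2+\gamma,z]$ for every $\gamma>0$, so Proposition 4.1(i) gives

$$0\le w\le P_i(\theta_i/2)\ \text{ a.e. on }D_i,\qquad\langle w\rangle_i=P_i(0).$$

When $\theta_i=\infty$, the same conclusions follow directly from (6) and $w\le1$.

If $R_i[a_i]>0$ on $[0,z]$, the definition of $L_i$ and Lemma 3.1 show that

$$\int_{D_i}\phi\, w\ \ge\ P_i(\theta_i/2)\,L_i\!\left(\frac{P_i(0)}{P_i(\theta_i/2)}\right)\ \ge\ J_i(a_i).$$

Otherwise $J_i(a_i)=0$, and $\int_{D_i}\phi\,w\ge J_i(a_i)$ is trivial. The objective values converge to $\int_M\phi\, w$, so summing over $i$ completes the proof. □

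### 4.2 Upper Bound and Main Result

We first bound the growth of prediction errors, and then show how to sweep a prescribed collection of small squares.

**Lemma 4.4** *Let $\gamma,C>0$. There are sets $E_\varepsilon$ with $\mu(E_\varepsilon)\to1$ such that, for all $\alpha\in E_\varepsilon$, $y\in M$, and $t,t'\in[0,C\Lambda]$,*

$$d\big(\Phi_{t,t'}(y),\Phi_{t'}(\alpha)\big)\le\varepsilon^{-\gamma}e^{\lambda(\alpha)|t-t'|}\,d\big(y,\Phi_t(\alpha)\big)$$

*whenever the right-hand side is at most $\varepsilon^\gamma$. Here $\lambda(\alpha)$ is the Lyapunov exponent.*

*Proof* Let $0<\beta<\gamma/(4C)$. By (A1), there is $n$ such that $g:=n^{-1}\ln\|DF^n\|$ satisfies $\int|g-\lambda|\le\beta^2$. The Birkhoff averages of $g$ under $F^n$ converge a.e. to a function $g^*$. Since $\lambda$ is invariant, $\int|g^*-\lambda|\le\beta^2$. Hence, for each $\alpha$ outside a set of area at most $\beta$,

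$$\sum_{j_1\le j<j_2}g(F^{jn}(\alpha))\le(j_2-j_1)(\lambda(\alpha)+\beta)+o(\Lambda),$$

uniformly in $0\le j_1\le j_2\le C\Lambda$.

A $2\times2$ matrix of determinant one has the same norm as its inverse. By uniform continuity, there is therefore $d_0>0$ such that, for every $x$, the map $F^n$ expands distances from $x$ that are below $d_0$ by at most the factor $e^{n(g(x)+\beta)}$. The same factor applies to $F^{-n}$ and distances from $F^n(x)$.

We iterate from $t$ to $t'$. The two fractional pieces at the ends cost a bounded factor. As long as the distances remain below $d_0$, the total expansion is at most

$$\exp\big((\lambda(\alpha)+2\beta)|t-t'|+o(\Lambda)\big)\le\varepsilon^{-\gamma}e^{\lambda(\alpha)|t-t'|}$$

for small $\varepsilon$. By induction they do remain below $d_0$, since $\varepsilon^\gamma<d_0$. The claim thus holds outside a set of area $\beta+o(1)$, and $\beta$ is arbitrarily small. □

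**Lemma 4.5** *Let $\gamma>0$, $\eta\to0$, and $\varepsilon/\eta\to0$. Let $I$ be an interval with left endpoint $t_0$ and length $|I|\in[\omega/2,\omega]$. Suppose that a searcher is assigned squares of side $\eta$, of total area at most $(1-\gamma)2\varepsilon V|I|$, and that a path of length $o(V\omega)$ from its position meets all of them. For small $\varepsilon$, it has a randomized control on $I$ that detects any target lying in these squares at time $t_0$ with expected probability at least $\kappa_\varepsilon$.*

*Proof* Let $x(t):=\Phi_{t_0,t}(\tilde x(t))$, where $\tilde x$ moves with speed $V'':=(V-\sup\|v\|)/b$. Then $x$ has speed at most $V$.

Let $\tilde x$ follow the given path, with a detour at each square. The detour covers the $\varepsilon$-neighborhood of the square by parallel legs, with spacing $2\varepsilon/b$ and a uniformly random offset. Its length is $(1+o(1))\eta^2/(2\varepsilon)$, so the whole route is completed within $I$. Afterwards $\tilde x$ rests.

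For a point $y$ of a square, the nearest leg is at distance $\xi\varepsilon/b$, with $\xi$ uniform on $[0,1]$. We have $d(x(t),\Phi_{t_0,t}(y))\le b\,d(\tilde x(t),y)$ and $V''\le V/b$. This leg therefore detects the target with probability at least $\ell(\xi)$, whose mean is $\kappa_\varepsilon$. □

Randomization is only a device here, since $p_\varepsilon$ is at most the expected objective value of any randomized control.

**Proposition 4.3** *Let $\sigma>0$, and suppose that $\kappa=1$ or that $\phi$ is constant on each cell. Let $(a_i)$ be an allocation with finitely many nonzero terms. Suppose that $\sum_ia_i\le1-4\gamma$ for some $\gamma>0$, and that $R_i[a_i/\kappa]>0$ on $[0,z]$ for all $i$. Then $\limsup p_\varepsilon\le\sum_iJ_i(a_i)$.*

*Proof* A cell with $a_i=0$ contributes at most $\pi_i=J_i(0)$, so we consider only the others. Fix a large $N$, put $\Delta:=z/N$, and divide scaled time into the blocks $I_j:=[(j-1)\Delta,j\Delta]$, $j=1,\dots,N$.

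*Step 1: The sets to be searched.* Fix $i$. Put $\tilde R:=R_i[a_i/\kappa]$ and $r_j:=\tilde R((j-1)\Delta)$, so that $r_j=1$ for $j>N$. If $\theta_i=\infty$, let $h:=N$. Otherwise, define the integer $h\ge1$ by

$$(h+1)\Delta<\theta_i/2\le(h+2)\Delta. \tag{7}$$

We choose subsets of $D_i$ that do not depend on $\varepsilon$, and associated times $t_j$, as follows.

- $G_0$ has relative area $r_1/r_{h+1}$, and its indicator attains $L_i(r_1/r_{h+1})$.
- $G_1,\dots,G_h$ partition $D_i\setminus G_0$, with relative areas $(r_{j+1}-r_j)/r_{h+1}$. For these indices, $t_j:=0$.
- For $h<j\le N$, $G_j$ is any set of relative area $1-r_j/r_{j+1}$, and $t_j$ is a multiple of $n_i$ with $\delta t_j\to(j-h)\Delta$.

Let $C_j:=F^{-t_j}(G_j)$ for $1\le j\le N$, and $C_j:=\emptyset$ for $j>N$. During block $j$, we search for the targets whose initial positions lie in

$$B_j=B_{ij}:=C_j\setminus\bigcup\big\{C_l:\ \max(j,h)<l\le j+2h\big\}. \tag{8}$$

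By mixing of all orders, the partition $(G_0,\dots,G_h)$ and the sets $C_j$, $j>h$, are asymptotically jointly independent in $D_i$. The resulting products telescope. For both $j\le h$ and $j>h$, we obtain

$$\lim\mu(B_j)=m_i\,\frac{r_{j+1}-r_j}{r_{j+2h+1}}=\frac1\kappa\int_{I_j}a_i+O(\Delta^2). \tag{9}$$

The second equality follows from (2) and (7), because $\tilde R$ is Lipschitz and bounded away from zero. Thus, for large $N$ and small $\varepsilon$,

$$\sum_i\mu(B_{ij})\le(1-3\gamma)\Delta/\kappa. \tag{10}$$

*Step 2: The sensor can resolve these sets.* The set $B_j$ is a finite intersection $\bigcap_lF^{-t_l}(G_l')$, where $G_l'$ is $G_l$ or $D_i\setminus G_l$. Let $t_*$ be the unscaled starting time of block $j$.

There is $\nu>0$ such that, for small $\varepsilon$,

$$\lambda_i|t-t'|\le(1-3\nu)\Lambda \tag{11}$$

whenever $\delta t\in I_j$ and $t'$ is $t_*$ or one of the times $t_l$ in this intersection. Indeed, if $\theta_i<\infty$, then $\delta|t-t'|\le(h+1)\Delta+o(1)$, and (7) applies. If $\theta_i=\infty$, then $\lambda_i=0$ or $T=o(\Lambda)$. We use one $\nu$ for all $i$ and $j$.

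Divide $M$ into a grid of squares of side $\eta:=1/\lceil\varepsilon^{\nu-1}\rceil$. Since $T=O(\Lambda)$, we may apply Lemma 4.4 with $\nu/2$ in place of $\gamma$. Together with (11), it gives:

(∗) *Let $\alpha\in E_\varepsilon\cap D_i$. If $\Phi_t(\alpha)$ and $\Phi_t(\alpha')$ lie in the same square at some time in block $j$, then the two paths are within $\varepsilon^\nu$ of each other at all the times $t'$ in (11).*

Given $\beta>0$, choose compact sets $G_l^-$ and open sets $G_l^+$, independent of $\varepsilon$, with $G_l^-\subset G_l'\subset G_l^+$. Put

$$B_{ij}^-:=E_\varepsilon\cap\bigcap_lF^{-t_l}(G_l^-),\qquad B_{ij}^+:=\bigcap_lF^{-t_l}(G_l^+).$$

By area preservation, we can arrange that $\mu(B_{ij}^+\setminus B_{ij}^-)\le\beta$ for small $\varepsilon$.

*Step 3: The trajectories.* Since $\sigma>0$ and $\delta$ is bounded, $V=\varepsilon^{-1+o(1)}$ and $\omega\Lambda\to1$. Divide block $j$ into $n:=\lceil\Delta/(\delta\omega)\rceil=O(\Lambda^2)$ equal steps $I$. For each $i$, divide $M$ into $n$ vertical strips that contain equal areas of $\Phi_{t_*}(B_{ij}^+)$, and assign one strip to each step.

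In the step that starts at time $t$ and has strip $\Sigma$, select all grid squares that meet

$$\Phi_t\big(B_{ij}^-\cap\Phi_{t_*}^{-1}(\Sigma)\big).$$

By (∗), for small $\varepsilon$, every point of a selected square has its initial position in $B_{ij}^+$ and was within $\varepsilon^\nu$ of $\Sigma$ at time $t_*$. The selected area is therefore at most $\mu(B_{ij}^+)/n+2\varepsilon^\nu$. By (10), if $\beta$ and $\varepsilon$ are small, the sum over $i$ is at most

$$(1-2\gamma)\frac{\Delta}{\kappa n}=(1-2\gamma+o(1))\,2\varepsilon KV|I| .$$

Share these squares as evenly as possible among the searchers. One square has area $\eta^2=o(\varepsilon V\omega)$, and a path through all rows of the grid has length $O(1/\eta)=o(V\omega)$. Hence Lemma 4.5 applies, wherever the searchers start the step. With fresh randomization in each step,

$$\mathbb E\,q[0,z]\le\prod_j\big(1-\kappa_\varepsilon\mathbf 1_{B_{ij}^-}\big)\quad\text{on }D_i .$$

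We let $\varepsilon\to0$ and then $\beta\to0$. Since $\phi$ is integrable, cell $i$ contributes to $\limsup p_\varepsilon$ at most

$$\limsup\int_{D_i}\phi\prod_j\big(1-\kappa\mathbf 1_{B_j}\big). \tag{12}$$

*Step 4: The value.* Suppose that $\kappa=1$. A point of $\bigcup_jC_j$ belongs to $B_l$, where $l$ is the largest index for which $C_l$ contains it. Hence the product in (12) is the indicator of $G_0\setminus\bigcup_{j>h}C_j$. By mixing of all orders, (12) equals

$$\Big(\int_{G_0}\phi\Big)\prod_{j>h}\frac{r_j}{r_{j+1}}=r_{h+1}\,L_i(r_1/r_{h+1}).$$

This tends to $J_i(a_i)$ as $N\to\infty$.

Suppose instead that $\phi$ is constant on $D_i$. Let

$$X_j:=\lim\Big\langle\prod_{l\ge j}(1-\kappa\mathbf 1_{B_l})\Big\rangle_i,$$

with $X_j=1$ for $j>N$. The set $B_j$ is disjoint from $B_{j+1},\dots,B_{j+2h}$, and it is asymptotically independent of the family of all later $B_l$. By (9),

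$$X_{j+1}-X_j=\Big(\frac1{m_i}\int_{I_j}a_i\Big)X_{j+2h+1}+O(\Delta^2).$$

By (2) and (7), the numbers $R_i[a_i]((j-1)\Delta)$ satisfy the same recursion. The discrete Gronwall inequality gives $X_1=R_i[a_i](0)+O(\Delta)$. Now $R_i[a_i]>0$ by Lemma 3.1, and $L_i$ is linear. Hence (12) equals $\pi_iX_1=J_i(a_i)+O(\Delta)$, and we again let $N\to\infty$. □

When $\sigma=0$, random placement of effort within the cells suffices.

**Proposition 4.4** *If $\sigma=0$ and $\phi=0$ a.e. on $D_0$, then $\limsup p_\varepsilon\le J^*$.*

*Proof* Given an allocation, put $z_i:=\int_0^za_i$. Fix $\gamma\in\,]0,1[$ and let $\eta^2:=(1-\gamma)2\varepsilon V\omega$. Use $\lfloor T/\omega\rfloor$ steps of length $\omega$.

At the start $t$ of each step, each searcher independently chooses cell $i\ge1$ with probability $z_i/z$, and otherwise idles. It then chooses a uniform point of $\Phi_t(D_i)$ and sweeps the square of side $\eta$ centered there, as in Lemma 4.5.

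Let $\chi_t(\alpha)$ be the fraction of the square of side $\eta$ centered at $\Phi_t(\alpha)$ that lies in $\Phi_t(D_i)$. A target with $\alpha\in D_i$ lies in a given searcher's square with probability at least $z_i\eta^2\chi_t(\alpha)/(zm_i)$. If $\bar\chi$ is the average of $\chi_t$ over the steps, then

$$\mathbb E\,q[0,z]\le\exp\big(-(1-\gamma+o(1))\,\bar\chi\,z_i/m_i\big)\quad\text{on }D_i .$$

The indicators of $\Phi_t(D_i)$ are continuous and periodic in $t$ as elements of $L^1(M)$. They thus form a compact family, on which translations converge uniformly to the identity. Hence $\bar\chi\to1$ in $L^1(D_i)$. Letting $\gamma\to0$ gives

$$\limsup p_\varepsilon\le\sum_{i\ge1}\pi_ie^{-z_i/m_i}=\sum_iJ_i(a_i). \qquad\square$$

We can now state the main result.

**Theorem 4.1** *Suppose that Assumption 3.1 holds, let $\phi$ be any probability density, and let $J^*$ be given by (3). Then $\liminf p_\varepsilon\ge J^*$. Moreover,*

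$$\lim_{\varepsilon\to0}p_\varepsilon=J^*$$

*in each of the following cases:*

*(i) $\sigma\in\,]0,\infty]$ and $\kappa=1$;*

*(ii) $\sigma=0$ and $\phi=0$ a.e. on $D_0$.*

*Proof* By Propositions 4.2 and 4.4, only the upper bound in (i) remains. We modify an arbitrary allocation so that Proposition 4.3 applies.

First, set all but finitely many $a_i$ to zero. The cost is at most the corresponding tail of $\sum_i\pi_i$.

Second, suppose that $R_i[a_i]$ has a largest zero $s_i$. Set $a_i=0$ on $[0,s_i+\beta]$ for a small $\beta>0$. The new solution $R$ is positive, and $R(0)\to0$ as $\beta\to0$. By convexity of $L_i$, the new value of $J_i$ is at most $\pi_iR(0)$.

Third, multiply all $a_i$ by $1-4\gamma$ for a small $\gamma>0$. Positivity is preserved by Lemma 3.1, and the objective changes continuously.

The total increase in $\sum_iJ_i$ is arbitrarily small, so Proposition 4.3 gives $\limsup p_\varepsilon\le J^*$. □

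For a target in one mixing cell, the limit is explicit.

**Corollary 4.1** *Suppose that Assumption 3.1 holds with $\sigma<\infty$. Let $\phi$ vanish outside one mixing cell of area $m$ and exponent $\lambda$. Put $c:=z/m$ and $\vartheta:=2\sigma/(\lambda m)$.*

*(i) If $\kappa=1$, then*

$$\lim p_\varepsilon=S_\vartheta(c-\vartheta/2)\;L\!\left(\frac{S_\vartheta(c)}{S_\vartheta(c-\vartheta/2)}\right),$$

*where $L$ is the function $L_i$ of the cell, and the right-hand side is zero when $S_\vartheta(c)=0$. If also $\phi>0$ a.e. on the cell, then this limit vanishes for some finite $c$ if and only if $\vartheta>1/e$.*

*(ii) If $\phi$ is uniform on the cell, then $\liminf p_\varepsilon\ge S_\vartheta(c)$. If in addition $\kappa=1$ or $\vartheta\le\kappa/e$, then $\lim p_\varepsilon=S_\vartheta(c)$.*

*Proof* By Lemma 3.1, it is optimal in (3) to give the cell the allocation $a\equiv1$. To the right of its largest zero, if there is one, the solution of (2) is then $S_\vartheta((z-s)/m)$. Theorem 4.1 and Lemma 3.2 give all the claims except convergence in (ii) when $\kappa<1$ and $0<\vartheta\le\kappa/e$.

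In that case, the solution of (2) for $a\equiv1/\kappa$ is $S_{\vartheta/\kappa}((z-s)/(\kappa m))$, which is positive by Lemma 3.2. By Lemma 3.1, Proposition 4.3 applies to $a\equiv1-4\gamma$. Letting $\gamma\to0$ completes the proof. □

## 5 Conclusions

For a target drifting in a known periodic incompressible current, we have identified the small-sensor limit of the globally optimal value of the search-trajectory problem, in the two cases of Theorem 4.1. For a uniform prior on a mixing cell and asymptotically certain sensors, the detection law depends on a single number: the coverage accumulated in the time $2\lambda^{-1}\ln(1/\varepsilon)$. When this number is zero, no trajectories improve asymptotically on random search. When it exceeds $1/e$, a finite coverage makes detection asymptotically certain.

The lower bound holds for any searcher dynamics that respect the speed limit. The trajectories that attain it assume unrestricted turning and exact knowledge of the current, and we prove no rate of convergence. The exact limit for imperfect sensors outside the cases treated here remains open, as does the extension to aperiodic currents.

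## Appendix: Lyapunov Exponents and Pesin Theory

Let $F$ be an area-preserving $C^2$ diffeomorphism of $M$. We use the following facts; see [14, 15] and [16, Chaps. 7–9].

**(A1)** The limit $\lambda(\alpha):=\lim_n n^{-1}\ln\|DF^n(\alpha)\|\ge0$ exists a.e. and in $L^1$, and it is $F$-invariant. The two Lyapunov exponents are $\pm\lambda$.

**(A2)** Up to a null set, $\{\lambda>0\}$ is a disjoint union of at most countably many sets $D_i$ of positive area. On each of them, $\lambda$ is a constant $\lambda_i$. Some power $F^{n_i}$ preserves $D_i$ and is Bernoulli there, hence mixing of all orders.

**(A3)** Up to a null set, each such $D_i$ is a countable disjoint union of measurable sets $Z$ with the following structure. There are $C^1$ arcs $\Gamma^\pm$ and measurable maps $g^\pm:Z\to\Gamma^\pm$ such that

$$\limsup_{n\to\infty}\frac1n\ln d\big(F^{\pm n}(x),F^{\pm n}(g^\pm(x))\big)\le-\lambda_i,\qquad x\in Z .$$

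Moreover, the image of $\mu|_Z$ under $(g^-,g^+)$ is absolutely continuous with respect to the product of the arc lengths.

Statement (A3) is the local product structure of area, and it follows from the usual formulations in this way. Take $Z$ to be a small piece of a Pesin set. Let $\Gamma^-$ and $\Gamma^+$ be the local stable and unstable manifolds, respectively, of one of its points. Put

$$g^-(x):=W^u_{\rm loc}(x)\cap\Gamma^-,\qquad g^+(x):=W^s_{\rm loc}(x)\cap\Gamma^+ .$$

The rates are those of the stable manifold theorem. By the absolute continuity theorem, $\mu|_Z$ disintegrates into absolutely continuous measures on the local unstable manifolds, with an absolutely continuous factor measure on $\Gamma^-$. On each of these manifolds, $g^+$ is a stable holonomy, so preimages of null sets are null. By Fubini's theorem, the preimage under $(g^-,g^+)$ of a null subset of $\Gamma^-\times\Gamma^+$ has zero area.
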